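# An Averaging Algorithm for Nearly Optimal Labeling from Approximate Free Energy Minimizers

Claude

*Autonomous unpublished manuscript*

Abstract—**An algorithm is described for converting approximate free energy minimization into nearly optimal labeling. The $N$ hidden labels take finitely many values and may have any joint law. They are observed through independent noise whose densities are linearly independent. Suppose that some procedure comes, on average, within $\delta N$ of the minimum free energy, on the data and on randomly thinned copies of the data. Its estimates of the *a posteriori* probabilities may be badly wrong. It is shown that a weighted average of them nevertheless has squared-error risk at most $R+\epsilon$, where $R$ is the Bayes risk with a fraction $\eta$ of the observations deleted and $\epsilon\to0$ as $\delta/\eta\to0$. For symmetric, erasure, and Gaussian noise, $\epsilon=O((\delta/\eta)\ln(\eta/\delta))$. An example with erasure noise shows that no black-box method can improve this by more than the logarithm. The result applies to block maximum entropy relaxation on lattices of any dimension, at any coupling strength and from any initial probabilities.**

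## I. Introduction

The purpose of probabilistic relaxation is to estimate the *a posteriori* distribution of each label of a random field from noisy observations. Pelkowitz [1] derived such an algorithm for Markov random fields (MRFs), called maximum entropy relaxation (MER), and showed that its error is of second order in the coupling strength. For strong coupling he proposed a variant based on minimum discrimination information, and left its performance open. A hierarchy of related algorithms is developed in [2]. The same question arises for all of these methods, and for the Gibbs sampler [3]: what do the computed probabilities say about the labels when the interactions are strong?

At strong coupling, the general guarantees that are available concern the free energy. It can be approximated to within a small multiple of the number $N$ of vertices by cutting the graph into blocks [4] or, for many weak interactions, by product distributions [5], [6]. Such a guarantee need not control any marginal. If the posterior has two phases of comparable weight, discarding one of them costs only a constant. To pass from free energy to marginals, one usually assumes a transportation inequality [7], log-concavity [8], or a well-separated optimum [9].

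More is known when the data are drawn from the model. El Alaoui and Montanari [10] show that exact local inference is asymptotically optimal on amenable graphs, for independent labels observed through edges, when almost any given fraction of the labels is revealed. They point out that approximate likelihood maximization gives no such guarantee. Verdú [11] expresses the excess error of the *exact* posterior mean under a wrong prior, integrated over Gaussian noise levels, as a relative entropy. That result does not cover a relaxation algorithm, whose output need not be the posterior of any fixed prior. Compression-based denoisers illustrate the difference, since they can have twice the Bayes risk [12]. Weissman and Ordentlich [13] repair this for stationary ergodic sources by counting local patterns.

This paper shows that free energy accuracy is sufficient for every prior, provided that the noise densities are linearly independent and the procedure is used in a particular way. We delete a small random set of observations, restore them in stages, run the procedure afresh at each stage, and average the results. We call this *thinned averaging*. It does almost as well as exact Bayesian inference on the observations that were never deleted.

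Two properties of this guarantee deserve emphasis. First, its constants depend only on the noise. No graph structure, stationarity, decay of correlations, or convergence of the procedure is assumed. Second, it is nearly sharp. The averaging cannot be omitted, and among methods that use the procedure as a black box, the error term is optimal up to a logarithm. If the noise densities also overlap, a free energy error of $o(\sqrt N)$ yields the true marginals given all the data, and the order $\sqrt N$ cannot be improved.

The proof uses several known ideas. Information is tracked as observations are erased, as in the area theorem [14]. The law of the observations determines the posterior marginals, as in [15]. Averaging over growing subsets of the data recalls the progressive mixture [16], and the errors are summed as in the theory of mixingales [17]. The new ingredient is Lemma 2, which says that the errors of any approximate minimizer are nearly martingale differences.

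Section II gives the model. Section III derives the algorithm and gives examples of procedures to which it applies. Section IV proves the guarantee, extends it to real-valued signals, and states the lower bounds.

## II. Notation and Basic Assumptions

Let $S=\{1,\dots,K\}$ with $K\ge2$, and let $X=(x(1),\dots,x(N))$ have an arbitrary law $P$ on $S^N$. Given $X$, the observations $Y=(y(1),\dots,y(N))$ are independent, and $y(n)$ has density $w_j$ when $x(n)=j$. The densities are taken with respect to a fixed measure on the observation space. The noise is called *identifiable* if $w_1,\dots,w_K$ are linearly independent.

We write $D(\cdot\|\cdot)$ for discrimination information (relative entropy), $|\cdot|$ for the Euclidean norm, and $|\cdot|_1$ for the sum of absolute values. For probability vectors, Pinsker's inequality gives

$$|\xi-\xi'|^2\le\tfrac12|\xi-\xi'|_1^2\le D(\xi\|\xi').\tag{1}$$

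Let $\xi w=\sum_j\xi_jw_j$, and let $\xi^y$ be the Bayes update of $\xi$, with components $\xi_jw_j(y)/\xi w(y)$. The noise enters our bounds through constants $\Gamma\ge1$ and $\theta\ge0$ such that

$$\max\Big\{|\xi-\xi'|^2,\ \int|\xi^y-\xi'^y|^2\,\xi w(y)\,dy\Big\}\le\Gamma D(\xi w\|\xi'w)+\theta\tag{2}$$

whenever the right side is finite. The noise is called *regular* if (2) holds with $\theta=0$.

*Lemma 1:* Identifiable noise satisfies (2) for every $\theta\in(0,1]$, with $\Gamma=C/\theta$ and $C$ depending only on the noise. It is regular if the ratios $w_i/w_j$ are bounded, if it is an erasure channel, or if it adds Gaussian noise to $K$ distinct real levels.

The proof is in Appendix A.

To thin the data, give the vertices independent marks $\tau(n)$, uniform on $[0,1]$ and independent of $(X,Y)$. The data at *level* $t$, denoted $Y_t$, are obtained by replacing $y(n)$ by a blank whenever $\tau(n)>t$. A blank has the same likelihood under every label, and $Y_1=Y$.

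For a random array $f=(f(1),\dots,f(N))$ of vectors, put

$$\|f\|^2=\frac1N\sum_nE|f(n)|^2.$$

Let $\mathbf 1_X$ be the array whose $n$th entry is the unit vector indicating $x(n)$. The *risk* of an estimate $p$ is $\|p-\mathbf 1_X\|^2$. The posterior marginals and the Bayes risk at level $t$ are

$$\pi_t=E\{\mathbf 1_X|Y_t\},\qquad R(t)=\|\pi_t-\mathbf 1_X\|^2.\tag{3}$$

A *labeling rule* is a measurable map, which may depend on $t$, from $Y_t$ to an array $p(Y_t)$ of probability vectors. It does not see the marks or the deleted observations. The rule has *defect* at most $\delta$ at level $t$ if there are a prior $P_0$ and a probability kernel $q\{\cdot|Y_t\}$ on $S^N$, with marginals $p(Y_t)$, such that

$$E\,D\big(q\{\cdot|Y_t\}\,\big\|\,P_0\{\cdot|Y_t\}\big)+D\big(P_{Y_t}\,\big\|\,P_{0,Y_t}\big)\le\delta N.\tag{4}$$

Here $P_{Y_t}$ and $P_{0,Y_t}$ are the laws of the data under the two priors, and $E$ always refers to the true law.

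The first term of (4) is the expected amount by which the free energy $\sum_Xq\{X|Y_t\}\ln(q\{X|Y_t\}/P_0\{X,Y_t\})$ exceeds its minimum. The second term allows for a wrong model, and vanishes in the basic case $P_0=P$. The kernel $q$ need never be computed. Its best choice is the minimum discrimination information estimate with the given marginals.

## III. Derivation of the Averaging Algorithm

Fix $0<\eta\le1/2$ and an integer $m\ge1$. For $k=0,\dots,m$, let

$$t_k=1-\eta+k\eta/m,\qquad Y^k=Y_{t_k},\qquad p^k=p(Y^k),\qquad\pi^k=\pi_{t_k}.$$

The error $e^k=p^k-\pi^k$ can be large even when the defect is tiny. However, it cannot be predicted from slightly thinner data.

*Lemma 2:* If (2) holds and the rule has defect at most $\delta$ at level $t_k$, then

$$\sum_{j=0}^k\big\|E\{e^k|Y^j\}\big\|^2\le A,\qquad A=2+2m\theta+\frac{4\Gamma m\delta}{\eta}.\tag{5}$$

The proof is in Appendix B, and its idea is as follows. Draw a labeling $X'$ from $q$. By (4), the data resemble a noisy observation of $X'$ in the aggregate. After a little more thinning, they do so at a typical vertex even conditionally on all the other observations. Thus $X$ and $X'$ explain the same conditional law of $y(n)$. Identifiability then forces $x(n)$ and $x'(n)$ to have nearly the same conditional distribution.

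Errors of this kind cancel when averaged. The thinned averaging algorithm draws the marks once, computes $p^0,\dots,p^m$, and returns

$$\bar p=\sum_{k=0}^ma_kp^k,\qquad a_k=\frac{2(m-k)+1}{(m+1)^2}.\tag{6}$$

The tail sums of the weights satisfy

$$b_j=\sum_{k\ge j}a_k=\Big(\frac{m-j+1}{m+1}\Big)^2,\qquad b_0=1,\qquad\frac{a_k^2}{b_k}\le\frac4{(m+1)^2}.\tag{7}$$

We next bound the defect of some familiar rules.

*Example 1 (block MER):* Let $P$ be a Gibbs distribution on a graph, with finite vertex potentials and with edge potentials of oscillation (maximum minus minimum) at most $c$. Partition the vertices into blocks. One iteration replaces the estimates in each block $B$ by the marginals of

$$q_B\{X_B\}=\sum_ZP\{X_B|Z,Y_t\}\,\hat P\{Z\}.\tag{8}$$

Here $Z$ ranges over the labelings of the outer neighbors of $B$, and $\hat P$ is the product of their current estimates. For single-vertex blocks this is MER. In what follows, $\hat P$ may be any distribution depending on $Y_t$, so the variant proposed in [1] is also covered.

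Suppose that $M$ edges join different blocks. Let $\Pi$ be the joint posterior, and let $\Pi_0$ be the joint posterior with these $M$ potentials removed. Each removed edge meets two blocks, so

$$\prod_Bq_B\le e^{2cM}\,\Pi_0\le e^{3cM}\,\Pi.$$

The defect is therefore at most $3cM/N$. For a box in $\mathbb Z^d$ cut into cubes of side $L$, starting from a corner,

$$\delta\le3cd/L.\tag{9}$$

This holds at every level, after any positive number of iterations, and from any initial probabilities. The iteration need not converge.

*Example 2 (Gibbs sampler):* Consider a nearest-neighbor MRF on a box in $\mathbb Z^d$ whose coordinates start at 1. Assume that all local characteristics of the posterior $\Pi$ are at least $\kappa>0$. Perform $TN$ updates at uniformly random vertices, starting from any labeling determined by $Y_t$. Let $q$ be the law of the result and $p$ its marginals. We bound the defect by a quantitative form of Holley's argument [18].

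For a law $\nu$, let $\mathcal E_n(\nu)$ be the relative entropy of $\nu$ with respect to $\Pi$ at vertex $n$, conditional on the other labels. Updating vertex $n$ lowers $D(\nu\|\Pi)$ by $\mathcal E_n(\nu)$. By convexity, a random update lowers it by at least $N^{-1}\sum_n\mathcal E_n(\nu)$. Its initial value is at most $N\ln(1/\kappa)$, so some intermediate law $\nu$ satisfies

$$\sum_n\mathcal E_n(\nu)\le N\ln(1/\kappa)/T.$$

Let $F$ be the set of vertices having a coordinate divisible by $L$, so that $|F|\le dN/L$. The labels on $F$ contribute at most $|F|\ln(1/\kappa)$ to $D(\nu\|\Pi)$. Given these labels, $\Pi$ is a product over cells of at most $L^d$ vertices, and every labeling of a cell has probability at least $\kappa^{L^d}$.

Two standard facts now apply. Relative entropy with respect to a product measure is at most the sum of the relative entropies of the factors, each conditional on the others. If the product measure is reweighted by a function whose maximum is at most $r$ times its minimum, this inequality holds with an extra factor $r$ (the perturbation argument of [19]). Apply the first fact across cells and the second within each cell. The remaining part of $D(\nu\|\Pi)$ is then at most $\kappa^{-L^d}\sum_n\mathcal E_n(\nu)$. Since $D(q\|\Pi)\le D(\nu\|\Pi)$,

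$$\delta\le\ln(1/\kappa)\min_L\Big(\frac dL+\frac{\kappa^{-L^d}}T\Big)=O\big((\ln T)^{-1/d}\big),\tag{10}$$

with a constant depending only on $\kappa$ and $d$.

*Example 3 (variational approximations):* For an array $g$ of external fields, let $\Lambda(g)=\ln E\exp(g\cdot\mathbf 1_X)$. The mean field, Bethe, and Kikuchi approximations, and their convex relaxations, all have the form

$$\tilde\Lambda(g)=\max_p\,[\,g\cdot p-G(p)\,].$$

Suppose that $|\tilde\Lambda-\Lambda|\le\delta N/2$ for all fields, and that the noise densities are positive. Let $g$ be the array of log-likelihoods of $Y_t$, and let $p$ be a measurably chosen global maximizer. For every array $u$,

$$u\cdot p\le\tilde\Lambda(g+u)-\tilde\Lambda(g)\le\Lambda(g+u)-\Lambda(g)+\delta N.$$

By convex duality [20], $\sup_u[u\cdot p-\Lambda(g+u)+\Lambda(g)]$ is the least value of $D(q\|\Pi)$ over laws $q$ with marginals $p$. Hence the defect is at most $\delta$.

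*Example 4 (compression):* Let the observation space be finite, and let the rule return a single labeling $\hat X$. The left side of (4) becomes $E\{-\ln P_0\{\hat X,Y_t\}\}$ minus the entropy of $Y_t$. This is the redundancy of the two-part code that describes first $\hat X$ and then the data.

## IV. Optimality of Thinned Averaging

Let $P_e(t)$ be the least expected fraction of wrong labels attainable from $Y_t$.

*Theorem 1:* Let the prior be arbitrary, let (2) hold, and let the rule have defect at most $\delta$ at the levels $t_0,\dots,t_m$. Put

$$\epsilon=8\ell\Big(\frac1{m+1}+\theta+\frac{2\Gamma\delta}\eta\Big),\qquad\ell=1+\ln(m+1).\tag{11}$$

a) The risk of $\bar p$ is at most $R(1-\eta)+\epsilon$. Equivalently,

$$\|\bar p-\pi_1\|^2\le R(1-\eta)-R(1)+\epsilon.\tag{12}$$

b) Give vertex $n$ the label $j$ with probability proportional to $\exp(\beta\bar p(n,j))$, where $\beta=(\ln K)^{1/2}\epsilon^{-1/4}$. The expected fraction of wrong labels is at most $P_e(1-\eta)+2(\ln K)^{1/2}\epsilon^{1/4}$.

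In particular, let $\rho=\delta/\eta\in(0,1/2]$ and take $m=\lceil1/\rho\rceil$. Using Lemma 1 with $\theta=\sqrt\rho$ in the second case, we obtain

$$\epsilon=\begin{cases}O(\rho\ln(1/\rho))&\text{for regular noise,}\\ O(\sqrt\rho\,\ln(1/\rho))&\text{for any identifiable noise,}\end{cases}\tag{13}$$

with constants depending only on the noise.

*Proof:* Let $E_j$ denote conditional expectation given $Y^0,\dots,Y^j$. The sequence $X,Y^m,Y^{m-1},\dots,Y^0$ is a Markov chain. Hence $\pi^j=E_j\mathbf 1_X$, and $E_je^k=E\{e^k|Y^j\}$ for $j\le k$.

The operators $\Delta_0=E_0$ and $\Delta_j=E_j-E_{j-1}$ are mutually orthogonal projections, and $\Delta_je^k=0$ for $j>k$. Lemma 2 can therefore be written as

$$\sum_{j=0}^k(k-j+1)\|\Delta_je^k\|^2\le A.\tag{14}$$

Put $\bar\pi=\sum_ka_k\pi^k$ and $\bar e=\bar p-\bar\pi$. Since $\sum_{k=j}^m(k-j+1)^{-1}\le\ell$, the Cauchy–Schwarz inequality gives

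$$\|\Delta_j\bar e\|^2\le\ell\sum_{k\ge j}a_k^2\,(k-j+1)\|\Delta_je^k\|^2.$$

Divide by $b_j$, use $b_j\ge b_k$ for $j\le k$, and sum over $j$. By (7) and (14),

$$\sum_{j=0}^m\frac{\|\Delta_j\bar e\|^2}{b_j}\le\ell A\sum_{k=0}^m\frac{a_k^2}{b_k}\le\frac{4\ell A}{m+1}\le\epsilon.\tag{15}$$

Next, $\Delta_j\bar\pi=b_j\Delta_j\pi^m$, so that

$$\Delta_j(\bar p-\pi^m)=\Delta_j\bar e-(1-b_j)\Delta_j\pi^m.$$

Convexity of the squared norm now gives

$$\|\Delta_j(\bar p-\pi^m)\|^2\le\frac{\|\Delta_j\bar e\|^2}{b_j}+(1-b_j)\|\Delta_j\pi^m\|^2.$$

Sum over $j$. Since $b_0=1$ and $\sum_{j\ge1}\|\Delta_j\pi^m\|^2=R(1-\eta)-R(1)$, we obtain (12). The risk of $\bar p$ equals $R(1)+\|\bar p-\pi^m\|^2$, which proves a).

For b), we adapt the be-the-leader argument of online learning [21]. Fix a vertex and suppress its index. The function $\Phi(u)=\beta^{-1}\ln\sum_je^{\beta u_j}$ is convex, its gradient is $\beta$-Lipschitz, and the label is drawn from $\nabla\Phi(\bar p)$. Let

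$$s_{-1}=0,\qquad s_k=\sum_{i\le k}a_i\pi^i,\qquad r_k=E\{\pi^k\cdot\nabla\Phi(s_k)\}.$$

Monotonicity of the gradient and the martingale property give, for $k\ge1$,

$$r_k\ge E\{\pi^k\cdot\nabla\Phi(s_{k-1})\}=r_{k-1}.$$

Convexity gives $a_kr_k\ge E\{\Phi(s_k)-\Phi(s_{k-1})\}$. Consequently,

$$r_m\ge\sum_ka_kr_k\ge E\,\Phi(\bar\pi)-\frac{\ln K}\beta\ge E\max_j\pi^0_j-\frac{\ln K}\beta.$$

The last step uses $\Phi(u)\ge\max_ju_j$ and $E_0\bar\pi=\pi^0$.

The probability of a correct label is $E\{\pi^m\cdot\nabla\Phi(\bar p)\}\ge r_m-\beta E|\bar e|$. Average over the vertices and note that $\|\bar e\|^2\le\epsilon$ by (15). The error rate is at most $P_e(1-\eta)+\beta^{-1}\ln K+\beta\sqrt\epsilon$, as claimed. ∎

For block MER with regular noise, (9) and (13) show that the required block side is nearly linear in $cd/(\eta\epsilon)$. It does not depend on $N$, so the work per iteration is linear in $N$.

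For the Gibbs sampler, (10) shows that the required number of sweeps is also independent of $N$. One independent run per level is enough. Indeed, replacing each $p^k$ by the indicator array of the final labeling adds at most $\sum_ka_k^2\le4/(m+1)$ to the risk.

In the next two corollaries, the term $R(1-\eta)-R(1)$ vanishes in the limit, and $\bar p$ approximates the posterior marginals themselves.

*Corollary 1:* Let $X$ be the restriction to a cube $V$ of a stationary nearest-neighbor Gibbs field on $\mathbb Z^d$, with finite vertex potentials and with edge potentials of oscillation at most $c$, where $0<c<\infty$. Let the noise be identifiable. Apply thinned averaging to block MER with block side $L$, ignoring the edges that leave $V$. Take $\eta=L^{-1/2}$, $\delta=4cd/L$, and $m$ as in (13). Then

$$\lim_{L\to\infty}\ \limsup_{|V|\to\infty}\ \|\bar p-\pi_1\|=0.$$

The Gibbs measure need not be unique, and the algorithm need not know its phase.

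*Proof:* If $M'$ edges leave $V$, ignoring them changes the log-probabilities by a function of oscillation at most $cM'$. This adds at most $cM'/N$ to (9). The defect is thus at most $\delta$ for large $V$, and $\epsilon\to0$ as $L\to\infty$.

Let $r_s(t)$ be the Bayes risk at the origin given the level-$t$ data within distance $s$. By martingale convergence, $r_s(t)$ decreases to the risk $r(t)$ given the level-$t$ data on all of $\mathbb Z^d$. The risk at a vertex farther than $s$ from the boundary of $V$ lies between these two numbers. Hence $R(t)\to r(t)$ as $V$ grows.

Each $r_s$ is a polynomial in $t$, so $\limsup_{\eta\to0}r(1-\eta)\le\inf_sr_s(1)=r(1)$. Now apply (12). ∎

*Corollary 2:* Fix identifiable noise with $\alpha=\int\min_jw_j>0$. Take any sequence of priors and rules having defect at most $\delta>0$ at all levels in $[1/2,1]$, where $\delta N=o(\sqrt N)$. With $\eta=\delta^{1/2}N^{-1/4}$ and $m$ as in (13), we have $\|\bar p-\pi_1\|\to0$.

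*Proof:* Fill the blanks of $Y_{1-\eta}$ with independent samples from $\nu=\alpha^{-1}\min_jw_j$. Bounding relative entropy by the chi-square distance,

$$D\big((1-\eta)w_j+\eta\nu\,\big\|\,w_j\big)\le\eta^2/\alpha.$$

By Pinsker's inequality, the joint law of $X$ and the filled data is within $\eta\sqrt{N/(2\alpha)}$ of that of $(X,Y)$ in total variation. Apply the full-data Bayes estimate to the filled data. Since the loss lies in $[0,2]$,

$$R(1-\eta)-R(1)\le\eta\sqrt{2N/\alpha}.$$

Both $\eta\sqrt N$ and $\delta/\eta$ tend to zero, so (12) and (13) complete the proof. ∎

The method also applies to real-valued signals, with added noise in place of thinning. Let $X\in\mathbb R^N$ have any law with finite second moment, and let $Y$ be $X$ plus independent white Gaussian noise of variance $\sigma^2$. Put $Y_t=Y+\sigma W(1/t-1)$, where $W$ is an independent standard Brownian motion in $\mathbb R^N$. Replace $\mathbf 1_X$ by $X$ in the definitions of risk, $\pi_t$, and $R(t)$. In (4), require $p(Y_t)$ to be the mean of $q$.

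*Theorem 2:* In this Gaussian model, suppose that the rule has defect at most $\delta$ and risk at most $R_0$ at the levels $t_0,\dots,t_m$. Then

$$\|\bar p-X\|^2\le R(1-\eta)+4\ell\Big(\frac{R_0}{m+1}+\frac{2\sigma^2\delta}\eta\Big).\tag{16}$$

The proof is in Appendix C.

We turn finally to the limits of these results. A *black-box method* is an estimator that receives the data, knows the noise, and may call the rule on any inputs, but has no other access to the prior.

*Theorem 3:* Let the labels be binary, and let the noise erase each label with probability $1/2$.

a) For every $N\ge2$, there are a strictly positive prior and a rule with defect $O(N^{-1}\ln N)$ at every level $t$, whose risk at every level is $2R(t)+O(1/N)$. Here $R(t)\ge1/4-O(1/N)$.

b) There is an absolute constant $C$ with the following property. Suppose that $0<\delta\le\eta\le1/4$ and $N\delta\eta\ge C$. Then there are a family of priors and a single rule whose defect is at most $\delta$ at every level for every member. Every black-box method has risk at least $R(1-\eta)+\delta/(32\eta)$ for some member.

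In both parts, (4) holds with $P_0=P$.

The proof is in Appendix D. Part a) shows that no choice of a single level can replace the averaging. Part b) matches the first line of (13) up to the logarithm. With $\delta=\eta=\sqrt{C/N}$, it also shows that $o(\sqrt N)$ cannot be weakened to $O(\sqrt N)$ in Corollary 2.

Identifiability is necessary as well. Without it, there are distinct $\xi,\xi'$ with $\xi w=\xi'w$. Mix the two corresponding product priors with weights $(3/4,1/4)$ or $(1/4,3/4)$. The data have the same law under both mixtures, and the posterior for the first product prior has defect at most $(\ln4)/N$ under both. Also $R(1-\eta)-R(1)\le2\eta$, because each posterior marginal depends only on its own observation. Yet the two arrays of posterior marginals differ in norm by at least $|\xi-\xi'|/2$. No black-box method can therefore satisfy (12) for both mixtures when $\eta$ and $\epsilon$ are small.

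## V. Conclusion

Under independent identifiable noise, labeling has been reduced to approximate free energy minimization for an arbitrary prior. The price is that the benchmark uses slightly less data, and for black-box methods this price is unavoidable. For stationary nearest-neighbor lattice fields, the averaged block form of MER recovers the posterior marginals in mean square as the blocks grow, at every coupling strength.

The results do not assert that an efficient rule of small defect exists on every graph. Two questions remain open. The first is whether the logarithm in (13) can be removed. The second is whether each run may be started from the output of the preceding one. Our proof does not allow this, because it requires the rule to be unaware of which observations were restored last.

## Appendix A: Proof of Lemma 1

Write $f=\xi w$, $f'=\xi'w$, $D=D(f\|f')$, and $z=\xi-\xi'$. Put $g=\max(f,f')$ and $u=\sum_j|z_j|w_j$, so that $u\ge|f-f'|$. Linear independence and Pinsker's inequality give $|z|_1\le C_0\sqrt D$. This bounds the first entry in (2).

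Let $I$ be the integral in (2). We have the identity

$$f\cdot(\xi^y_j-\xi'^y_j)=z_jw_j-\xi'^y_j\,(f-f').$$

Together with its counterpart with $\xi$ and $\xi'$ exchanged, it gives $|\xi^y-\xi'^y|_1\le2u/g$. Since $|\xi^y-\xi'^y|^2\le|\xi^y-\xi'^y|_1$, it follows that

$$I\le2\int u=2|z|_1\le\theta+C_0^2D/\theta.$$

This proves the first assertion. The same pointwise bound gives

$$I\le4\int u^2/g.\tag{17}$$

If all ratios $w_i/w_j$ are at most $C_1$, then $u\le C_1|z|_1g$, and so $I\le4C_1|z|_1^2$. For an erasure channel, $I\le|z|^2$ directly.

For Gaussian noise, rescale to unit variance, and let $\mu_j$ be the levels. Let $\varphi$ be the standard normal density, and let a tilde denote division by $\varphi$. Then

$$(\tilde f-\tilde f')(y+s)=\sum_jz_j\tilde w_j(y)\,e^{\mu_js}.$$

The functions $e^{\mu_js}$ are linearly independent on $[0,1]$ and on $[-1,0]$. Hence $\tilde u(y)^2\le C_2\int_J(\tilde f-\tilde f')^2$ for either unit interval $J$ with endpoint $y$.

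Choose the interval that extends from $y$ toward the origin. For $s\in J$ we have $\varphi(s)\ge e^{-1/2}\varphi(y)$ and $\tilde g(s)\le e^{\max_j|\mu_j|}\tilde g(y)$. Therefore

$$\frac{u(y)^2}{g(y)}\le C_3\int_{y-1}^{y+1}\frac{(f-f')^2}g.$$

Integrate over $y$, and use (17) together with

$$\int\frac{(f-f')^2}g\le4\int\big(\sqrt f-\sqrt{f'}\big)^2\le4D.$$

This proves regularity. ∎

## Appendix B: Proof of Lemma 2

The term $j=k$ in (5) is at most 2, so we consider the others. Draw $X'$ from $q\{\cdot|Y^k\}$, independently of everything else given $Y^k$. Given $Y^k$, the marks of the retained vertices are independent and uniform on $[0,t_k]$, and are independent of $(X,X')$.

Let $w_i^t$ be the law of a level-$t$ observation of the label $i$. For a vector $\mathbf t$ of levels $t(n)\le t_k$, let $Y_{\mathbf t}$ be the data with vertex $n$ thinned at level $t(n)$. Writing $\mathcal L$ for a conditional law, define

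$$\Psi(\mathbf t)=E\,D\Big(\mathcal L(Y_{\mathbf t}|X')\,\Big\|\,\prod_nw^{t(n)}_{x'(n)}\Big)\ge0.$$

The left side of (4) is the relative entropy of the law of $(X',Y^k)$ with respect to the joint law of labels and data under $P_0$. Applying the chain rule with $X'$ first gives

$$\Psi(t_k,\dots,t_k)\le\delta N.\tag{18}$$

For $j=k,k-1,\dots,1$, lower the levels from $t_j$ to $t_{j-1}$, one vertex at a time. Consider the step at vertex $n$. Just before it, write $Y_{\mathbf t}=(y,Z)$, where $y$ is the $n$th component, and put

$$I_{j,n}=E\,D\big(\mathcal L(y|X',Z)\,\big\|\,w^{t_j}_{x'(n)}\big).$$

By the chain rule, $\Psi$ is the sum of $I_{j,n}$ and a term that this step leaves unchanged. The step mixes both arguments of $I_{j,n}$ with the point mass at the blank, which receives weight $1-t_{j-1}/t_j\ge\eta/m$. By joint convexity of relative entropy, $\Psi$ falls by at least $(\eta/m)I_{j,n}$. It follows from (18) that

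$$\sum_{j=1}^k\sum_{n=1}^NI_{j,n}\le m\delta N/\eta.\tag{19}$$

We now bound the predictable part of the error at this step. Let

$$\xi=\mathcal L(x(n)|Z),\qquad\xi'=\mathcal L(x'(n)|Z),\qquad\zeta=\mathcal L(x'(n)|y,Z).$$

The data were generated from $X$. Hence $\mathcal L(y|Z)=\xi w^{t_j}$ and $\mathcal L(x(n)|y,Z)=\xi^y$, where $\xi^y=\xi$ if $y$ is blank.

Let $J(Z)$ be the relative entropy of $\mathcal L(x'(n),y|Z)$ with respect to the joint law $\xi'_i\,w^{t_j}_i(dy)$. Apply the chain rule with $x'(n)$ first. Convexity, used to average out the other components of $X'$, gives $EJ\le I_{j,n}$. Applying the chain rule with $y$ first gives

$$J(Z)=t_j\,D(\xi w\|\xi'w)+E\{D(\zeta\|\xi'^y)\,|\,Z\}.\tag{20}$$

The two entries of (2) cover the blank and nonblank values of $y$, respectively. Using (1), (2), (20), and $t_j\ge1/2$, we get

$$\begin{aligned}E\{|\zeta-\xi^y|^2\,|\,Z\}&\le2E\{|\zeta-\xi'^y|^2\,|\,Z\}+2E\{|\xi'^y-\xi^y|^2\,|\,Z\}\\&\le2E\{D(\zeta\|\xi'^y)\,|\,Z\}+2\Gamma D(\xi w\|\xi'w)+2\theta\\&\le4\Gamma J(Z)+2\theta.\end{aligned}$$

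Finally, $(X,X'),\,Y^k,\,Y_{\mathbf t},\,Y^{j-1}$ is a Markov chain, and $e^k=E\{\mathbf 1_{X'}-\mathbf 1_X|Y^k\}$. Thus $\zeta-\xi^y=E\{e^k(n)|Y_{\mathbf t}\}$, and Jensen's inequality gives

$$E\big|E\{e^k(n)|Y^{j-1}\}\big|^2\le4\Gamma I_{j,n}+2\theta.$$

Sum over $j$ and $n$, divide by $N$, and apply (19). ∎

## Appendix C: Proof of Theorem 2

Fix $k$ and draw $X'$ as in Appendix B. For $t<t_k$, put $v=\sigma^2/t$. Let $f_v(\cdot|X')$ be the conditional density of $Y_t$, and let $f_v$ be its unconditional density.

As in (18), the expected relative entropy of $\mathcal L(Y^k|X')$ with respect to the Gaussian law with mean $X'$ and variance $\sigma^2/t_k$ per coordinate is at most $\delta N$. In particular, $Y^k-X'$ has finite second moment, and so does $X'$.

We use the relative form of de Bruijn's identity [11], [22]. If a law with finite second moment and a Gaussian law are both convolved with white noise of increasing variance, their relative entropy falls at a rate equal to half their relative Fisher information. Therefore

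$$\frac12\int_{\sigma^2/t_k}^\infty E\Big|\nabla\ln f_v(Y_t|X')+\frac{Y_t-X'}v\Big|^2dv\le\delta N.\tag{21}$$

The conditional expectation of $\nabla\ln f_v(Y_t|X')$ given $Y_t$ is $\nabla\ln f_v(Y_t)$. Since $f_v$ is the law of $X$ convolved with a Gaussian, differentiation gives

$$\nabla\ln f_v(Y_t)=\frac{E\{X|Y_t\}-Y_t}v.$$

The vector in (21) thus has conditional expectation $-E\{e^k|Y_t\}/v$ given $Y_t$. Jensen's inequality and the substitution $v=\sigma^2/t$ yield

$$\int_0^{t_k}\big\|E\{e^k|Y_t\}\big\|^2dt\le2\sigma^2\delta.$$

The integrand is nondecreasing in $t$, and $\|e^k\|^2\le R_0$. Hence (5) holds with $A=R_0+2\sigma^2m\delta/\eta$. The proof of Theorem 1a) uses only (5) and the Markov property, and it now gives (16). ∎

## Appendix D: Proof of Theorem 3

Let $O$ be the set of vertices whose labels are seen, that is, neither erased nor blank. It is independent of $X$, and at level $t$ it contains each vertex independently with probability $t/2$.

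Consider a uniformly random binary matrix with $r$ rows and one column per vertex. Let $\operatorname{rk}(O)$ be the rank modulo 2 of the columns in $O$. For fixed $O$, counting the vanishing combinations of rows or of columns gives

$$\begin{gathered}\Pr\{\operatorname{rk}(O)<r\}\le2^{r-|O|},\qquad\Pr\{\operatorname{rk}(O)<|O|\}\le2^{|O|-r},\\E\,2^{|O|-\operatorname{rk}(O)}\le1+2^{|O|-r}.\end{gathered}\tag{22}$$

*Part a):* Let $s=\lceil\log_2N\rceil$. By (22), for each $i=0,\dots,N$ there is a linear code $\mathcal C_i$ with at most $2^{i+s}$ words that projects onto $\{0,1\}^O$ for all but a fraction $1/N$ of the sets $O$ of size $i$. Call these sets good.

With probability $1-1/N$, let $X$ be uniform on $\{0,1\}^N$. Otherwise, choose $i$ uniformly and let $X$ be uniform on $\mathcal C_i$. The rule returns the point mass at a word $\hat X$ that agrees with the observed labels, taken from $\mathcal C_{|O|}$ when $O$ is good. Its relative entropy with respect to the posterior is

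$$\ln P\{X_O\}-\ln P\{\hat X\}.$$

By concavity of entropy, the first term has conditional mean at most $-(|O|-1)\ln2$ given $O$. For good $O$,

$$-\ln P\{\hat X\}\le(|O|+s)\ln2+\ln(N(N+1)),$$

and for every $O$ this quantity is at most $(N+1)\ln2$. Since $O$ is good with probability at least $1-1/N$, the expected relative entropy is $O(\ln N)$.

Under the uniform prior, an unseen label costs any point estimate an expected loss of 1, whereas its Bayes loss is $1/2$. Our prior is within $1/N$ of uniform in total variation. The risk of the rule is therefore $1-t/2+O(1/N)$, while $R(t)=(1-t/2)/2+O(1/N)$.

*Part b):* Call $M=\lfloor N\delta/(2\eta)\rfloor$ of the vertices active, and fix all other labels at zero. From now on, $O$ contains only active vertices. Taking $C$ large makes $\eta^2M$ as large as we wish. Choose a random matrix with $r=\lceil(1/2-\eta)M\rceil$ rows and $M$ columns.

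At level $1-\eta$, the mean of $|O|$ exceeds $r$ by at least $\eta M/2-1$. By Chebyshev's inequality and (22), the event $\operatorname{rk}(O)<r$ then has probability less than $1/100$. At level 1, Jensen's inequality and (22) give

$$E\{|O|-\operatorname{rk}(O)\}\le1+E(|O|-r)_+\le1+\eta M+\sqrt M.$$

By Markov's inequality, we can fix a matrix for which the first probability is at most $1/32$ and the second expectation is at most $2(1+\eta M+\sqrt M)$. Let $\mathcal C$ be its row space.

For $a\in\{0,1\}^M$, let the active labels under $P_a$ be uniform on $a+\mathcal C$ with probability $31/32$, and uniform on $\{0,1\}^M$ otherwise. Let $q$ keep the observed and the fixed labels and make the others independent and uniform. This rule does not depend on $a$.

Every word has $P_a$-probability at least $2^{-M}/32$, and $P_a\{X_O\}\le2^{-\operatorname{rk}(O)}$. Hence

$$D\big(q\,\|\,P_a\{\cdot|Y_t\}\big)\le\ln32+\big(|O|-\operatorname{rk}(O)\big)\ln2.$$

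The right side is nondecreasing in $O$. At every level, its mean is therefore at most

$$\ln32+2\ln2\,\big(1+\eta M+\sqrt M\big)\le2\eta M\le\delta N.$$

An estimator that knows $a$ recovers $X$ whenever the active labels lie in $a+\mathcal C$ and $\operatorname{rk}(O)=r$. At level $1-\eta$, it fails with probability at most $1/16$. Thus $R(1-\eta)\le M/(8N)$ for every $a$.

A black-box method is the same, possibly randomized, function of the data for every $a$. When $a$ is uniform, the active labels are independent and uniform, so its average risk is at least $M/(4N)$. For some $a$, its risk therefore exceeds $R(1-\eta)$ by at least $M/(8N)\ge\delta/(32\eta)$. ∎
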